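# A Determinantal Approach for Counterfactuals Under Hidden Chains of Scalar Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactuals are usually identified by restricting the mechanisms of a Structural Causal Model (SCM), for instance to invertible ones. We ask which restrictions still identify them when cause and effect may be separated by an unrecorded chain of mediators, of any length, that obey the same restriction. We consider real-valued variables and mechanisms that are continuous in probability, with noise of any dimension.

For restrictions that fit every totally positive conditional law with a smooth positive density, we give a complete answer. Counterfactuals are identified if and only if every mechanism is *determinantal*: it is monotone in the cause and obeys the Karlin–McGregor formula. The same answer holds for restrictions that fit the monotone additive noise laws, if identification is required to be stable. Determinantal mechanisms exist exactly for totally positive laws, so no restriction that fits all smooth positive laws survives hidden mediators.

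Finally, for chains of monotone additive mechanisms with log-concave noise, the determinantal formula bounds the joint distribution function of two potential outcomes from below. For totally positive laws, Gaussian chains reach this bound in the limit.

## 1 Introduction

A causal generative model is expected to say what would have happened to a given unit under another treatment. Data cannot settle this, because they reveal the law of each potential outcome but not how these outcomes are coupled. The usual remedy is to restrict the mechanisms until a single coupling remains.

Scetbon et al. (2024) obtain a very general result of this kind. They write an SCM as a fixed-point problem on ordered variables. They then show, under mild regularity conditions, that invertibility identifies all counterfactual distributions once the topological order (TO) is known. Invertible models fit every smooth positive density, so the restriction appears to cost nothing.

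However, it is imposed on the variables that happen to be recorded. The equations $M=X+W_1$ and $Y=M^3+W_2$, with independent Gaussian noises, are both invertible. If $M$ is not recorded, the mechanism from $X$ to $Y$ is no longer invertible, and the invertible model fitted to $(X,Y)$ returns wrong counterfactuals. An analyst can rarely exclude intermediate steps between two recorded variables. It is therefore natural to look for a restriction that does not require them to be excluded.

**Our Contributions.** We solve this problem for chains of scalar variables whose mechanisms are continuous in probability. No invertibility, differentiability or bound on the noise dimension is assumed.

- In Section 2, we extend the weak partial recovery problem of Scetbon et al. (2024) to hidden chains.
- In Section 3, we describe the determinantal mechanisms. They remain determinantal when a mediator is hidden, and their counterfactuals are explicit functions of the conditional law. They exist exactly for totally positive laws.
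- In Section 4, we prove our main result: there is no other solution. This holds for any class that fits the smooth positive totally positive laws. If identification is required to be stable, it holds for any class that fits the monotone additive noise laws. As a consequence, no class that fits all smooth positive laws identifies counterfactuals under hidden chains.
- In Section 5, we bound the counterfactuals of hidden chains of monotone Additive Noise Models (ANMs) with log-concave noise. The bound does not depend on the length of the chain, and it is sharp in the limit for totally positive laws.

### 1.1 Related Work

**Counterfactual Identification.** Unique counterfactuals have been obtained from monotone or bijective mechanisms (Nasr-Esfahany et al., 2023; Javaloy et al., 2023; Scetbon et al., 2024), certain non-monotone triangular mechanisms (Tan et al., 2026), Gumbel-max mechanisms (Oberst & Sontag, 2019) and optimal transport (De Lara et al., 2024; Ribeiro et al., 2025). Nasr-Esfahany & Kiciman (2023) show that bijectivity is insufficient for vector outcomes, and Braun et al. (2026) test such restrictions with covariates. These results concern particular classes on a fixed set of variables, whereas our theorem ranges over classes. Dance & Bloem-Reddy (2024) require counterfactual maps to compose across treatment values. Our composition runs along the causal path.

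**Bounds.** Dawid et al. (2024) study what chains of binary mediators reveal about the probability of causation. Manski (1997) assumes that potential outcomes are ordered, and Frandsen & Lefgren (2021) assume that they are positively dependent. Our bound is derived from assumptions on the individual hidden steps. It improves on the product lower bound implied by positive dependence.

**Total Positivity and Coalescence.** The determinant formula for paths that do not meet is due to Karlin & McGregor (1959); see also Lindström (1973). Warren (2007) found the joint distribution function of the coalescing Brownian motions of Arratia (1979), and Assiotis et al. (2019) treat general diffusions. We also use the factorization of totally positive matrices due to Whitney (1952) and Loewner (1955), which Frydman & Singer (1979) applied to Markov chains. Section 3 is largely an adaptation of these ideas. To our knowledge, the necessity in Theorem 4.3 and the inequality in Theorem 5.1 are new.

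## 2 Hidden Chains in Fixed-Point SCMs

A fixed-point SCM defines $\boldsymbol X$ as the solution of $\boldsymbol X=P^TH(P\boldsymbol X,P\boldsymbol N)$. Here $P$ encodes the TO, the noises are independent, and the $i$-th coordinate of $H$ depends only on the earlier variables and the $i$-th noise. Our question already arises for a single edge $X\to Y$ with known order, so we study mechanisms with one parent.

### 2.1 Mechanisms

**Notations.** We write $[m]=\{1,\dots,m\}$. Smooth means $C^\infty$. A monotone function is nondecreasing or nonincreasing. A *conditional law* is a Markov kernel $k$ on $\mathbb R$ such that $x\mapsto k(x,\cdot)$ is weakly continuous. The product $kk'$ applies $k$ first. For sets, $B<B'$ means that every point of $B$ is smaller than every point of $B'$.

**Definition 2.1 (Mechanism).** A mechanism consists of a noise $N$, valued in any measurable space, and a jointly measurable real function $H$ such that $H(x):=H(x,N)$ is continuous in probability in $x\in\mathbb R$. Its conditional law $k_H(x,\cdot)$ is the law of $H(x)$. Its *counterfactual laws of order $n$* are the laws of the vectors $(H(x_1),\dots,H(x_n))$.

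**Remark 2.2.** Suppose that the cause has full support. The observational distribution then determines $k_H$. The counterfactual distributions of Scetbon et al. (2024) under $\mathrm{do}(X=x')$, as $x'$ varies, correspond to order $2$.

**Definition 2.3 (Hidden Chains).** For a class $\mathcal C$ of mechanisms, $\langle\mathcal C\rangle$ is the class of all compositions $H_L\circ\cdots\circ H_1$, where $L\geq1$, each $H_l\in\mathcal C$, and the noises are independent.

Such a composition is again a mechanism, with conditional law $k_{H_1}\cdots k_{H_L}$. An analyst who assumes $\mathcal C$ for every step, but cannot exclude unrecorded steps, is working with $\langle\mathcal C\rangle$.

### 2.2 Weak Partial Recovery with Hidden Mediators

**Definition 2.4.** A class of mechanisms *fits* a law $k$ if it has a member $H$ with $k_H=k$. It is *$n$-identifiable* if members with the same conditional law have the same counterfactual laws of order $n$. It is *$n$-stable* if, for all sequences of members $H_j,H'_j$ with
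$$\sup_x\|k_{H_j}(x,\cdot)-k_{H'_j}(x,\cdot)\|_{TV}\to0,$$
for all $x_1,\dots,x_n$ and for all $f\in C_c^\infty(\mathbb R^n)$,
$$\mathbb Ef(H_j(x_1),\dots,H_j(x_n))-\mathbb Ef(H'_j(x_1),\dots,H'_j(x_n))\to0 .$$

Stability implies identifiability. Both properties pass to smaller orders, by repeating an input. By the usual two-point argument, stability is necessary for uniformly consistent estimation of these expectations.

The class of mechanisms that are increasing in a scalar noise is stable at every order, since their joint distribution function is $\min_i k_H(x_i,(-\infty,y_i])$. The difficulty comes from the hidden steps.

**Hidden Recovery Problem.** For which classes $\mathcal C$ is $\langle\mathcal C\rangle$ identifiable, or stable?

## 3 Determinantal Mechanisms

We first exhibit one solution.

**Definition 3.1 (Determinantal Mechanism).** A mechanism is *nondecreasing* if $H(x)\le H(x')$ a.s. whenever $x<x'$. It is *monotone* if it or $x\mapsto H(-x)$ is nondecreasing. It is *$n$-determinantal* if it is monotone and, for all $r\le n$, all $x_1,\dots,x_r$ and all bounded measurable $f_1,\dots,f_r$,
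$$\mathbb E\det\big[f_j(H(x_i))\big]_{i,j\le r}=\det\big[\mathbb Ef_j(H(x_i))\big]_{i,j\le r}.\tag{$D_r$}$$
It is *determinantal* if this holds for every $n$.

**Definition 3.2 (Totally Positive Law).** A conditional law $k$ is totally positive (TP) if, possibly after replacing $k(x,\cdot)$ by $k(-x,\cdot)$, we have $\det[k(x_i,B_j)]\geq0$ for all $r$, all $x_1<\dots<x_r$ and all intervals $B_1<\dots<B_r$.

For $r=2$ this is the monotone likelihood ratio property. TP laws include $\mathcal N(a(x),\sigma^2)$ with $a$ continuous and monotone. More generally, they include one-parameter natural exponential families whose parameter is continuous and monotone in $x$ (Karlin, 1968).

**Proposition 3.3.**

*(i) Let $H$ be nondecreasing and $n$-determinantal, and write $F(y|x)=k_H(x,(-\infty,y])$. For $r\le n$, $x_1<\dots<x_r$, intervals $B_1<\dots<B_r$ and $y_1\le\dots\le y_r$,*
$$\Pr\big(H(x_i)\in B_i\ \forall i\big)=\det[k_H(x_i,B_j)],\tag{1}$$
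$$\Pr\big(H(x_i)\le y_i\ \forall i\big)=\det\big[F(y_j|x_i)-\mathbf 1_{i<j}\big].\tag{2}$$

*(ii) The class of $n$-determinantal mechanisms is closed under composition and is $n$-stable.*

*(iii) A conditional law is the law of a determinantal mechanism if and only if it is TP.*

For the law $\mathcal N(x,1)$, (2) is the formula of Warren (2007). The mechanism is then the time-one map of coalescing Brownian motions.

**Counterfactual Generation.** Let $p$ and $q$ be the densities of the outcome under the factual and counterfactual causes. By (1), the counterfactual law of order $2$ has density $(p(y)q(y')-p(y')q(y))_+$ off the diagonal. Given the factual outcome $y$, it can therefore be sampled in two steps:

1. Draw $y'\sim q$.
2. Return $y'$ with probability $\big(1-\frac{p(y')q(y)}{p(y)q(y')}\big)_+$, and return $y$ otherwise.

In particular, the probability that the treatment changes the outcome is $|\Pr(Z'>Z)-\Pr(Z'<Z)|$, where $Z\sim p$ and $Z'\sim q$ are independent.

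## 4 Characterization of Recovery Under Hidden Chains

Small classes, such as the linear Gaussian ANMs, can solve the hidden recovery problem in other ways. We therefore require the class to be expressive in one of two senses.

**Condition 4.1.** $\langle\mathcal C\rangle$ fits every TP law whose density is positive and smooth in $(x,y)$.

**Condition 4.2.** There is a real random variable $W$ with a density such that $\langle\mathcal C\rangle$ fits the law of $a(x)+\sigma W$ for every smooth monotone $a$ and every $\sigma>0$.

Both conditions concern conditional laws only. In Condition 4.2, the mechanisms that fit these laws need not be additive. Our main result follows.

**Theorem 4.3.** *Let $\mathcal C$ be any class of mechanisms and let $n\ge2$.*

*(a) Under Condition 4.1, $\langle\mathcal C\rangle$ is $n$-identifiable if and only if every member of $\mathcal C$ is $n$-determinantal.*

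*(b) Under Condition 4.2, $\langle\mathcal C\rangle$ is $n$-stable if and only if every member of $\mathcal C$ is $n$-determinantal.*

Under either condition, the requirement of recovery thus dictates the counterfactuals, through (2). It also dictates which data can be fitted: recovery at all orders fails as soon as the class contains one mechanism whose law is not TP. Monotonicity in the cause is a conclusion of the theorem.

The proof rests on the following observation. If a random map has only one random value, then its marginals determine its law, so no restriction has any choice about it. Every TP stochastic matrix is a limit of products of such steps, and these products are determinantal. Identifiability then transfers this property to every other member of the class.

**Corollary 4.4.**

*(i) If $\langle\mathcal C\rangle$ fits every conditional law with a smooth positive density, then it is not $2$-identifiable.*

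*(ii) Suppose that every member of $\mathcal C$ is continuous in $x$ for each value of its noise. Under Condition 4.1, $\langle\mathcal C\rangle$ is not $2$-identifiable. Under Condition 4.2 with Gaussian $W$, it is not $2$-stable.*

*(iii) Let $W$ have a continuous density $w$. There is a class that satisfies Condition 4.2 for $W$ and whose hidden chains are stable at all orders if and only if $w$ is a Pólya frequency function, that is, $\det[w(y_j-x_i)]\ge0$ for all increasing tuples $(x_i)$ and $(y_j)$.*

By (i), the failure of invertible models described in the introduction is shared by every equally expressive restriction. By (ii), the differentiable mechanisms of fixed-point SCMs cannot avoid it by using more noise coordinates, even on TP laws. In (iii), Gaussian, Laplace and logistic noises qualify, while Student noises do not (Schoenberg, 1951; Karlin, 1968).

**Remark 4.5.** The positive results concern mediators in series. They do not extend to parallel hidden paths. Consider the sum of two independent determinantal mechanisms with law $\mathcal N(x,1)$. It takes the same value at $x=0$ and $x=1$ with probability about $0.23$. The determinantal mechanism with the same law $\mathcal N(2x,2)$ does so with probability about $0.32$.

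## 5 Hidden Chains of Additive Noise Models

The model trained by Scetbon et al. (2024) is an ANM. By Corollary 4.4, hidden chains of ANMs are not stable. The next result shows that, for monotone steps with log-concave noise, their counterfactuals still lie between the determinantal and the rank-preserving ones.

**Theorem 5.1.** *Let $M_0=x$ and $M_l=a_l(M_{l-1})+W_l$ for $l\in[L]$, where the $a_l$ are continuous and monotone and the $W_l$ are independent with log-concave densities. Put $Y_x=M_L$. Label two inputs $x,x'$ so that $Y_x\le Y_{x'}$, and let $F,F'$ be the distribution functions of $Y_x,Y_{x'}$. Then for $y\le y'$,*
$$F(y)F'(y')+F'(y)\big(1-F(y')\big)\ \le\ \Pr(Y_x\le y,\,Y_{x'}\le y')\ \le\ \min\{F(y),F'(y')\}.\tag{3}$$
*For $y>y'$ the probability equals $F'(y')$.*

*Moreover, for every TP law $k$ there is a sequence of such chains, with smooth $a_l$ and Gaussian $W_l$, whose counterfactual laws of all orders converge weakly to those of the determinantal mechanism of $k$. In particular, their conditional laws converge weakly to $k(x,\cdot)$ at every $x$.*

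The left side of (3) is formula (2). The right side is the Fréchet bound, which is the answer given by an invertible model.

**Worst-Case Error.** Suppose that the chain has a TP law, and that $Y_{x'}$ is predicted by $T(Y_x)$ with $T$ nondecreasing. Assume that both variables are square integrable. By (3) and Hoeffding's covariance identity, the mean squared error is at most its value under the determinantal mechanism.

For example, let the law be $\mathcal N(x,1)$ and take $x=0$, $x'=1$. The fitted ANM predicts $Y_1=Y_0+1$. By (1),
$$\mathbb E(Y_1-Y_0-1)^2\le \mathbb E\big[Z|Z|\big]-1\approx1.44,\qquad Z\sim\mathcal N(1,2).$$
The limit in Theorem 5.1 attains this value, and in that limit about $48\%$ of the units are unaffected by the treatment. By comparison, ignoring the factual outcome and predicting the mean has error $1$.

## 6 Conclusion

For scalar chains, and for classes that are expressive in the sense of Section 4, we determined which restrictions recover counterfactuals without knowing that all mediators were recorded. They are the classes of determinantal mechanisms, and these exist exactly for TP laws. The same mechanisms describe the worst case for hidden chains of monotone ANMs with log-concave noise.

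Our constructions use long chains with small noise. We do not determine what can be recovered when the length of the chain is bounded or its noise is bounded below. We also leave open whether stability can be replaced by identifiability under Condition 4.2.

## References

Arratia, R. *Coalescing Brownian motions on the line*. PhD thesis, University of Wisconsin–Madison, 1979.

Assiotis, T., O'Connell, N., and Warren, J. Interlacing diffusions. *Séminaire de Probabilités L*, 2019.

Braun, M., Daoud, A., and Peña, J. M. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

Dance, H. and Bloem-Reddy, B. Counterfactual cocycles: A framework for robust and coherent counterfactual transports. arXiv:2405.13844, 2024.

Dawid, A. P., Humphreys, M., and Musio, M. Bounding causes of effects with mediators. *Sociological Methods & Research*, 2024.

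De Lara, L., González-Sanz, A., Asher, N., Risser, L., and Loubes, J.-M. Transport-based counterfactual models. *JMLR*, 2024.

Frandsen, B. R. and Lefgren, L. J. Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). *Quantitative Economics*, 2021.

Frydman, H. and Singer, B. Total positivity and the embedding problem for Markov chains. *Math. Proc. Cambridge Philos. Soc.*, 1979.

Javaloy, A., Sánchez-Martín, P., and Valera, I. Causal normalizing flows: From theory to practice. *NeurIPS*, 2023.

Karlin, S. *Total Positivity*. Stanford University Press, 1968.

Karlin, S. and McGregor, J. Coincidence probabilities. *Pacific J. Math.*, 1959.

Lindström, B. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 1973.

Loewner, C. On totally positive matrices. *Math. Z.*, 1955.

Manski, C. F. Monotone treatment response. *Econometrica*, 1997.

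Nasr-Esfahany, A., Alizadeh, M., and Shah, D. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

Nasr-Esfahany, A. and Kiciman, E. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.

Oberst, M. and Sontag, D. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.

Pinkus, A. *Totally Positive Matrices*. Cambridge University Press, 2010.

Ribeiro, F. D. S., Santhirasekaram, A., and Glocker, B. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294, 2025.

Scetbon, M., Jennings, J., Hilmkil, A., Zhang, C., and Ma, C. A fixed-point approach for causal generative modeling. *ICML*, 2024.

Schoenberg, I. J. On Pólya frequency functions I. *J. Analyse Math.*, 1951.

Tan, P., Chen, J., and Du, D. Counterfactual identifiability beyond global monotonicity: Non-monotone triangular structural causal models. arXiv:2605.04413, 2026.

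Warren, J. Dyson's Brownian motions, intertwining and interlacing. *Electron. J. Probab.*, 2007.

Whitney, A. M. A reduction theorem for totally positive matrices. *J. Analyse Math.*, 1952.

## A Background

**Totally Positive Matrices.** A matrix is TP if all its minors are nonnegative, and strictly TP if they are all positive. By the Cauchy–Binet formula, products of TP matrices are TP. We use three classical facts (Karlin, 1968; Pinkus, 2010).

- **(F1)** For $\sigma>0$ and strictly increasing tuples $(x_i)$, $(y_j)$, the matrix $[\exp(-(x_i-y_j)^2/2\sigma^2)]$ is strictly TP.
- **(F2)** (Whitney, 1952.) Every TP matrix is a limit of strictly TP matrices. By normalizing rows, the same holds among row-stochastic matrices.
- **(F3)** (Whitney, 1952; Loewner, 1955.) Every invertible TP matrix is a product of positive diagonal matrices and matrices $I+tE_{i,i\pm1}$ with $t>0$. Here $E_{i,j}$ denotes a matrix unit.

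**Random Maps.** We identify a random map $\Phi:[s]\to[m]$ with the matrix $[\mathbf 1_{\Phi(i)=j}]$. Thus $\mathbb E\Phi$ is stochastic, and $\Phi'\circ\Phi$ has matrix $\Phi\Phi'$. Factors of a composition are always independent.

We call $\Phi$ *determinantal* if it is a.s. nondecreasing and the expectation of each minor of $\Phi$ is the corresponding minor of $\mathbb E\Phi$. By Cauchy–Binet, the second property is equivalent to $(D_r)$ for all $r$. Determinantal maps are closed under composition and under limits in law.

An *elementary map* of $[m]$ fixes all points but one. It sends that point to a given neighbor with a probability in $(0,1)$, and fixes it otherwise. It is nondecreasing and only one of its rows is random, so it is determinantal.

## B Proofs

### B.1 Proof of Proposition 3.3

We start with finite sets.

**Lemma B.1.** *For every TP stochastic $s\times m$ matrix $A$, there is a determinantal random map $\Phi_A$ with mean $A$. It can be chosen as a limit in law of compositions of elementary maps and deterministic nondecreasing maps.*

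*Proof.* Suppose first that $A$ is invertible, and write $A=A_1\cdots A_L$ as in (F3). Put $v_L=\mathbf 1$ and $v_{l-1}=A_lv_l$. These vectors are positive, and $v_0=\mathbf 1$. The matrices $\mathrm{diag}(v_{l-1})^{-1}A_l\,\mathrm{diag}(v_l)$ are stochastic and their product is $A$. Each is the identity or the mean of an elementary map. Composing these maps gives $\Phi_A$.

If $A$ is square and singular, apply (F2) and pass to a subsequential limit. If $s<m$, repeat the last row to make $A$ square, and restrict the resulting map to $[s]$. If $s>m$, append zero columns and compose the resulting map with $j\mapsto\min(j,m)$. ∎

*Proof of (i).* Since $H$ is nondecreasing, only the identity permutation can contribute to $\det[\mathbf 1_{H(x_i)\in B_j}]$. Taking expectations gives (1).

For (2), we follow Warren (2007) and claim that
$$\prod_i\mathbf 1_{H(x_i)\le y_i}=\det\big[\mathbf 1_{H(x_i)\le y_j}-\mathbf 1_{i<j}\big].$$
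If $H(x_i)\le y_i$ for all $i$, the matrix is lower triangular with unit diagonal. If $H(x_i)>y_i$ for some $i$, the entries in rows $\ge i$ and columns $\le i$ vanish. The side lengths of this zero block sum to $r+1$, so the determinant is zero. This proves the claim. The right side is a linear combination, with constant coefficients, of minors of $[\mathbf 1_{H(x_i)\le y_j}]$, including the empty minor. Hence (2) follows from $(D_1),\dots,(D_r)$.

Both arguments also apply to determinantal random maps. For unordered thresholds, we may replace $y_i$ by $\min_{l\ge i}y_l$ without changing the event in (2). So (2) determines the whole joint law.

*Proof of (ii).* A composition of monotone mechanisms is monotone. Conditioning on $H$ gives
$$\mathbb E\det[f_j(H'(H(x_i)))]=\mathbb E\det[(k_{H'}f_j)(H(x_i))]=\det[(k_Hk_{H'}f_j)(x_i)],$$
which is $(D_r)$ for $H'\circ H$.

For stability, let the conditional distribution functions of $H$ and $H'$ differ by at most $\delta$ everywhere. If both mechanisms have the same direction, (2) shows that their joint distribution functions differ by at most $c_n\delta$, where $c_n$ depends only on $n$.

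If the directions are opposite, each conditional distribution function varies by at most $2\delta$ in $x$. The nested events $\{H(x_i)\le y\}$ and $\{H(x_1)\le y\}$ then differ with probability at most $2\delta$. So the joint distribution function of $H$ is within $2n\delta$ of $F(\min_iy_i|x_1)$. The analogous statement holds for $H'$, and the two joint distribution functions differ by at most $(4n+1)\delta$.

In both cases, integrating against $\partial_1\cdots\partial_nf$ proves stability.

*Proof of (iii).* Necessity follows from (1). Conversely, let $k$ be TP, reflected if needed so that its minors are nonnegative. For each $j$, take the first $j$ rationals of an enumeration as inputs, and cut $\mathbb R$ into intervals at the points of $2^{-j}\mathbb Z\cap[-j,j]$. Apply Lemma B.1 to the resulting matrix, and represent each interval by one of its points. Extend this random function by zero to the other rationals.

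At every rational $x$, the marginal laws converge weakly to $k(x,\cdot)$. The laws of the random functions are therefore tight in $\mathbb R^{\mathbb Q}$. A subsequential limit $N=(N_x)_{x\in\mathbb Q}$ is nondecreasing and satisfies $(D_r)$ for bounded continuous test functions.

Put $H(x,N)=\inf\{N_t:t\in\mathbb Q,\ t>x\}$, which is jointly measurable. By weak continuity of $k$, the variable $H(x)$ has law $k(x,\cdot)$, and $(D_r)$ holds at all real inputs. It extends to bounded measurable test functions by the monotone class theorem. Finally, for $x<x'$,
$$\mathbb E|\arctan H(x')-\arctan H(x)|=(k\arctan)(x')-(k\arctan)(x).$$
Hence $H$ is continuous in probability. ∎

### B.2 Proof of Theorem 4.3

Sufficiency follows from Proposition 3.3(ii). For necessity we need three lemmas. By (F1), Condition 4.1 implies Condition 4.2 with standard Gaussian $W$. We use this $W$ in case (a).

Let $S\subset\mathbb R$ be finite. We call a random map $\Phi:S\to\mathbb R$ *approximable* if its law is a weak limit of laws of $(G(x))_{x\in S}$ with $G\in\langle\mathcal C\rangle$. Limits in law of approximable maps are approximable.

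**Lemma B.2.** *Assume Condition 4.2, and let $\Phi$ be approximable. The following maps are approximable:*

1. *$H\circ\Phi$, for $H\in\langle\mathcal C\rangle$;*
2. *$\Phi'\circ\Phi$, if $\Phi$ takes values in a finite set on which $\Phi'$ is approximable;*
3. *$a\circ\Phi$, for a left-continuous monotone step function $a$ with finitely many jumps;*
4. *every deterministic monotone map on a finite set, and every $\Phi_A$ of Lemma B.1.*

*Proof.* (1) By continuity in probability, the law of $(H(u_x))_{x\in S}$ is weakly continuous in $u\in\mathbb R^S$. So $G_j\to\Phi$ in law implies $H\circ G_j\to H\circ\Phi$ in law.

(2) Let $G_j\to\Phi'$. The maps $G_j\circ\Phi$ are approximable by (1). They converge to $\Phi'\circ\Phi$, as one sees by conditioning on the finitely many values of $\Phi$.

(3) First let $a$ be smooth and monotone, and let $H_\sigma\in\langle\mathcal C\rangle$ have the law of $a(x)+\sigma W$. For every $u$, the difference $H_\sigma(u)-a(u)$ has the law of $\sigma W$. Hence $H_\sigma\circ\Phi\to a\circ\Phi$ in law as $\sigma\to0$. The stated step functions are pointwise limits of smooth monotone functions.

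(4) Let $H_\sigma\in\langle\mathcal C\rangle$ have the law of $x+\sigma W$. Letting $\sigma\to0$ shows that the identity is approximable. By (3), so is every deterministic monotone map.

Consider the elementary map that sends $i$ to $i+1$ with probability $\theta$, and choose $t$ with $\Pr(W>t)=\theta$. Let $a_\sigma$ round to the nearest element of $[m]$, with ties rounded down, except that the threshold between $i$ and $i+1$ is moved to $i+\sigma t$. As $\sigma\to0$, each marginal of $a_\sigma\circ H_\sigma$ on $[m]$ converges to that of the elementary map. All limiting marginals but one are point masses, so the joint law converges too. The neighbor $i-1$ is treated in the same way. The claim for $\Phi_A$ now follows from (2). ∎

Identifiability need not pass to limits. The next lemma shows that it does for full-rank matrices, because the approximating chains can be corrected to have exactly the same conditional law.

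**Lemma B.3.** *Assume Condition 4.1 and $n$-identifiability of $\langle\mathcal C\rangle$, or Condition 4.2 and $n$-stability. Let $r\le n$. If $\Phi,\Phi':[r]\to[r+1]$ are approximable and have the same mean $C$, of rank $r$, then they have the same law.*

*Proof.* Choose $G_j,G'_j\in\langle\mathcal C\rangle$ whose restrictions to $[r]$ converge in law to $\Phi,\Phi'$. By continuity in probability, there is $\delta_j>0$ such that
$$\Pr\big(|G_j(u)-G_j(i)|>1/j\big)\le1/j\quad\text{whenever } i\in[r],\ |u-i|\le\delta_j,$$
and likewise for $G'_j$. Choose $\tau_j>0$ with $\Pr(\tau_j|W|>\delta_j)\le1/j$. Then $G_j(i+\tau_jW)$ and $G'_j(i+\tau_jW)$ both converge in law to row $i$ of $C$.

Fix $\eta>0$ and put $\varepsilon=\Pr(\eta|W|\ge1/4)$. Let $w_\sigma(x,\cdot)$ be the law of $x+\sigma W$. Let $Q_m$ round to the nearest element of $[m]$, and let $d_m(x,\cdot)$ be the law of $Q_m(x+\eta W)$. We build chains
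$$T_j=O_j\circ G_j\circ I_j,\qquad T'_j=O'_j\circ G'_j\circ I_j .$$

*Case (a).* Let $B$ be the square matrix obtained by restricting $d_{r+1}$ to inputs in $[r+1]$. Integrating (F1) over the rounding intervals shows that $B$ is strictly TP. Let $C_j$ be the $r\times(r+1)$ matrix obtained by restricting $w_{\tau_j}k_{G_j}d_{r+1}$ to inputs in $[r]$, and define $C'_j$ likewise. Both converge to $CB$, which has rank $r$. For large $j$, the matrices $C'_j$ therefore have right inverses $V_j$ that remain bounded. Put
$$S_j=B+V_j(C_j-C'_j)B .$$
Then $S_j\mathbf 1=\mathbf 1$, $C'_jS_j=C_jB$ and $S_j\to B$. In particular, $S_j$ is stochastic and strictly TP for large $j$.

The three laws
$$d_rw_{\tau_j},\qquad d_{r+1}Bw_\eta,\qquad d_{r+1}S_jw_\eta$$
have smooth positive densities, and they are TP by (F1) and Cauchy–Binet. Let $I_j,O_j,O'_j\in\langle\mathcal C\rangle$ have these laws, respectively. Then
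$$k_{T_j}=d_rC_jBw_\eta=d_rC'_jS_jw_\eta=k_{T'_j}.$$

*Case (b).* Let $a_j$ be smooth, nondecreasing and equal to $Q_r$ outside the $1/j$-neighborhoods of its jumps. Let $I_j$ be a member of $\langle\mathcal C\rangle$ with law $w_\eta$, followed by a member with the law of $a_j(x)+\tau_jW$. Since $W$ has a density,
$$\sup_x\|k_{I_j}(x,\cdot)-d_rw_{\tau_j}(x,\cdot)\|_{TV}\to0 .$$
Let $a$ be smooth and nondecreasing, with $a=l$ on $[l-1/4,l+1/4]$ for each $l\in[r+1]$. Let $O_j=O'_j$ be a member with the law of $a(x)+\eta W$. The laws of $a(G_j(i+\tau_jW))$ and $a(G'_j(i+\tau_jW))$ converge to row $i$ of $C$ in total variation. Hence $k_{T_j}$ and $k_{T'_j}$ both converge to $d_rCw_\eta$ in total variation, uniformly in $x$.

*Conclusion.* In both cases, our hypothesis gives, for every $f\in C_c^\infty(\mathbb R^r)$,
$$\mathbb Ef(T_j(1),\dots,T_j(r))-\mathbb Ef(T'_j(1),\dots,T'_j(r))\to0.\tag{4}$$

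We now follow an input $i\in[r]$ through $T_j$. Except with probability $\varepsilon+o(1)$, we have $|I_j(i)-i|\le\delta_j$ and $|G_j(I_j(i))-G_j(i)|\le1/j$. Moreover, each of $O_j$ and $O'_j$ sends any point within $1/4$ of some $l\in[r+1]$ to a point within $1/4$ of $l$, except with probability at most $3\varepsilon+o(1)$. These bounds use only the conditional laws of $I_j,O_j,O'_j$.

Fix $\varphi\in[r+1]^r$. Take a smooth $f$ with values in $[0,1]$, equal to $1$ within sup-distance $1/4$ of $\varphi$ and to $0$ beyond distance $1/2$. Since $(G_j(i))_i\to\Phi$ in law, a union bound gives
$$|\mathbb Ef(T_j(1),\dots,T_j(r))-\Pr(\Phi=\varphi)|\le4r\varepsilon+o(1).$$
The same holds for $T'_j$ and $\Phi'$. By (4), $|\Pr(\Phi=\varphi)-\Pr(\Phi'=\varphi)|\le8r\varepsilon$. Letting $\eta\to0$ finishes the proof. ∎

**Lemma B.4.** *Under the hypotheses of Lemma B.3, let $\Psi:[s]\to[m]$ be approximable with mean $A$, and let $2\le r\le n$. Suppose that selecting $r$ rows of $A$ and summing its columns over $r$ consecutive blocks gives an invertible TP stochastic matrix $A_0$. Then the expectation of every $r\times r$ minor of $\Psi$ is the corresponding minor of $A$. If $r=2$, then $\Psi$ is also a.s. nondecreasing.*

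*Proof.* Write $A_0=M_0AL_0$, where $M_0$ and $L_0$ are matrices of deterministic nondecreasing maps. Let $R$ be a strictly TP stochastic $r\times(r+1)$ matrix. Every set of rows of $A_0$ has a positive maximal minor, so $A_0R$ is strictly TP by Cauchy–Binet.

Apply (F2) to $M_0$ and $L_0R$. We obtain a nonempty relatively open set of pairs $(M,L)$ of stochastic matrices such that $M$, $L$ and $MAL$ are all strictly TP. For each such pair, Lemmas B.2 and B.3 give
$$\Phi_M\Psi\Phi_L\overset{d}{=}\Phi_{MAL}.\tag{5}$$

Let $L'$ consist of the first $r$ columns of $L$. Take the expectation of the minor formed by the first $r$ columns in (5). By Cauchy–Binet and independence,
$$\mathbb E\det(M\Psi L')=\det(MAL').$$
Both sides are polynomials in $(M,L')$. The identity therefore holds for every $M$ with unit row sums and every real $L'$. Choosing $M$ and $L'$ to select rows and columns proves the first claim.

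Now let $r=2$. Suppose that, for some $i<i'$ and $l<l'$, the event $\{\Psi(i)=l',\Psi(i')=l\}$ has positive probability. By (1), the probabilities of
$$\{\Phi_M(1)=i,\ \Phi_M(2)=i'\}\quad\text{and}\quad\{\Phi_L(l)=1,\ \Phi_L(l')=2\}$$
are minors of $M$ and $L$, so they are positive. On the intersection of these three independent events, the left side of (5) sends $1$ to $2$ and $2$ to $1$. This is impossible, because the right side is nondecreasing. ∎

We now prove necessity. Let $H\in\mathcal C$ and write $F(y|x)=k_H(x,(-\infty,y])$.

**Step 1: constant laws.** Suppose that $k_H$ does not depend on $x$. Let $G_\sigma\in\langle\mathcal C\rangle$ have the law of $\sigma W$ at every input. Then $H\circ G_\sigma$ and $H$ have the same conditional law, and hence the same counterfactual laws of order $2$. As $\sigma\to0$, the pair $(H(G_\sigma(x)),H(G_\sigma(x')))$ converges in law to $(H(0),H(0))$. So $H(x)=H(x')$ a.s. Thus $H$ is monotone, and both sides of $(D_r)$ vanish for $r\ge2$.

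**Step 2: monotonicity.** Otherwise, there are $\xi,\xi',y^*$ with $F(y^*|\xi)>F(y^*|\xi')$. From now on we list inputs in increasing order if $\xi<\xi'$, and in decreasing order if $\xi>\xi'$.

Take distinct inputs $x_1,\dots,x_s$ in this order, and cut $\mathbb R$ into $m$ intervals, with each cut point assigned to the interval on its left. Let $\Psi(i)$ be the index of the interval containing $H(x_i)$. We call $\Psi$ a *discretization* of $H$. It is approximable by parts (4), (1) and (3) of Lemma B.2.

Suppose that the inputs include $\xi,\xi'$ and the cut points include $y^*$. Then Lemma B.4 applies with $r=2$, since
$$A_0=\begin{pmatrix}F(y^*|\xi)&1-F(y^*|\xi)\\F(y^*|\xi')&1-F(y^*|\xi')\end{pmatrix}$$
has nonnegative entries and a positive determinant. So all these discretizations are nondecreasing. Letting a further cut point range over the rationals shows that $H$ is nondecreasing in the chosen order.

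**Step 3: the determinant identities.** Identity $(D_1)$ is trivial. Let $2\le r\le n$ and assume $(D_1),\dots,(D_{r-1})$. Consider a discretization $\Psi_0:[r]\to[r]$ with mean $A_0$. By (1), the minors of $A_0$ of order less than $r$ are nonnegative.

Adding all other columns of $\Psi_0$ to its last column turns that column into $\mathbf 1$. Expanding along it and using $(D_{r-1})$ gives
$$\det A_0=\mathbb E\det\Psi_0=\Pr(\Psi_0=\mathrm{id})\ge0.\tag{6}$$

Suppose that (6) is positive for some $\Psi_0$. Then $A_0$ is invertible and TP. Lemma B.4 applies to every discretization whose inputs and cut points include those of $\Psi_0$. By multilinearity, $(D_r)$ holds for indicators of half-lines $(-\infty,y]$. The monotone class theorem extends it to bounded measurable functions.

Suppose instead that (6) vanishes for every $\Psi_0$, and fix ordered inputs $x_1,\dots,x_r$. A union over rational cut points gives $\Pr(H(x_1)<\dots<H(x_r))=0$. So the determinant on the left of $(D_r)$ a.s. has two equal rows. Also,
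$$\det\big[F(y_1|x_i),\dots,F(y_{r-1}|x_i),1\big]_{i\le r}=0\quad\text{for all }y_1,\dots,y_{r-1}.$$
Hence $\mathbf 1$ and the vectors $(F(y|x_i))_{i\le r}$, $y\in\mathbb R$, do not span $\mathbb R^r$. The measures $k_H(x_i,\cdot)$ are therefore linearly dependent, and the right side of $(D_r)$ vanishes too. This completes the induction. ∎

### B.3 Proof of Corollary 4.4

(i) Condition 4.1 holds. If $\langle\mathcal C\rangle$ were $2$-identifiable, all its members would be monotone, by Theorem 4.3 and Proposition 3.3(ii). But no monotone mechanism has the law $\mathcal N(x^2,1)$.

(ii) Otherwise, $\langle\mathcal C\rangle$ would contain a nondecreasing $2$-determinantal mechanism $H$ with continuous paths and law $\mathcal N(x,1)$. Put $u(x)=\Pr(H(x)\le0)$ and $v(x)=\Pr(H(x)>1)$. The events
$$\{H(i/m)\le0,\ H((i+1)/m)>1\},\qquad0\le i<m,$$
are a.s. disjoint. By (1), the probability of their union is
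$$\sum_{i=0}^{m-1}\Big[u\big(\tfrac im\big)v\big(\tfrac{i+1}m\big)-u\big(\tfrac{i+1}m\big)v\big(\tfrac im\big)\Big]\longrightarrow\int_0^1(uv'-u'v)\,dx>0 .$$
Uniform continuity of the paths on $[0,1]$ forces this probability to tend to zero, which is a contradiction.

(iii) For continuous $w$, the law of $x+W$ is TP exactly when $w$ is a Pólya frequency function. Indeed, the reflected orientation is impossible for a location family, and one passes between the two conditions by integrating over intervals or shrinking them. Necessity now follows from Theorem 4.3(b) and Proposition 3.3. Conversely, if this law is TP, then so are all the laws in Condition 4.2. The class of all determinantal mechanisms then has the required properties. ∎

### B.4 Proof of Theorem 5.1

The upper bound and the case $y>y'$ are immediate.

**The lower bound.** Call a pair of random variables $(M,M')$ *admissible* if $M\le M'$ a.s. and
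$$\Pr(M\in A,M'\in B)\le\Pr(M\in A)\Pr(M'\in B)-\Pr(M'\in A)\Pr(M\in B)\tag{7}$$
for every lower set $A\subset\mathbb R$ and every upper set $B$ disjoint from $A$. For the pair $(Y_x,Y_{x'})$, with $A=(-\infty,y]$ and $B=(y',\infty)$, this is equivalent to the lower bound in (3).

A deterministic ordered pair is admissible. Let $(M,M')$ be admissible. Taking preimages shows that $(a(M),a(M'))$ is admissible for nondecreasing $a$, and that $(a(M'),a(M))$ is admissible for nonincreasing $a$. It remains to show that $(M+W,M'+W)$ is admissible when $W$ is independent of the pair and has a log-concave density $w$.

These new variables have no atoms, so we may take $A=(-\infty,y]$ and $B=(y',\infty)$ with $y\le y'$. Put $u(m)=\Pr(m+W\le y)$ and $v(m)=\Pr(m+W>y')$. For $m\le m'$,
$$\Pr(m+W\le y,\ m'+W>y')=\big(u(m)+v(m')-1\big)_+\le u(m)v(m')-u(m')v(m).\tag{8}$$
Indeed, the right side is nonnegative because $u$ is nonincreasing and $v$ is nondecreasing. It exceeds $u(m)+v(m')-1$ by $(1-u(m))(1-v(m'))-v(m)u(m')$, which is nonnegative because $u+v\le1$.

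Define the bilinear form
$$J(f,g)=\mathbb E\big[f(M)g(M')-f(M')g(M)\big]-\big[\mathbb Ef(M)\,\mathbb Eg(M')-\mathbb Ef(M')\,\mathbb Eg(M)\big].$$
It is antisymmetric, and $J(f,1)=0$. Hence
$$\kappa(s,t):=J(\mathbf 1_{(-\infty,s]},\mathbf 1_{(t,\infty)})=-J(\mathbf 1_{(-\infty,s]},\mathbf 1_{(-\infty,t]})$$
is antisymmetric in $(s,t)$. For $s\le t$, the event $\{M'\le s,M>t\}$ is null, so (7) gives $\kappa(s,t)\le0$.

Since $u(m)=\int\mathbf 1_{m\le s}\,w(y-s)\,ds$ and $v(m)=\int\mathbf 1_{m>t}\,w(y'-t)\,dt$, Fubini's theorem gives
$$J(u,v)=\iint_{s<t}\kappa(s,t)\big[w(y-s)w(y'-t)-w(y-t)w(y'-s)\big]\,ds\,dt .$$
The points $y-s$ and $y'-t$ lie between $y-t$ and $y'-s$, and the two pairs have the same sum. By log-concavity the bracket is nonnegative, so $J(u,v)\le0$. Averaging (8) now yields
$$\Pr(M+W\le y,\ M'+W>y')\le\mathbb Eu(M)\,\mathbb Ev(M')-\mathbb Eu(M')\,\mathbb Ev(M).$$
This is (7) for the new pair. Induction along the chain proves (3).

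**Sharpness.** Let $\mathcal C$ consist of the mechanisms $a(x)+\sigma W$, with $a$ smooth and monotone, $\sigma>0$ and $W$ Gaussian. It satisfies Condition 4.2, which is all that Lemma B.2 requires.

Let $H$ be the determinantal mechanism of $k$, and list inputs in the order that makes it nondecreasing. By (2), a discretization of $H$ with mean $A$ has the law of $\Phi_A$, so it is approximable. Represent each interval by one of its points and refine the intervals. This shows that the restriction of $H$ to any finite set is approximable.

A diagonal argument gives chains $G_j\in\langle\mathcal C\rangle$ whose counterfactual laws converge to those of $H$ at all rational inputs. Each $G_j$ is monotone. For rationals $t<x<t'$ we therefore have
$$|G_j(x)-G_j(t)|\le|G_j(t')-G_j(t)| .$$
The right side converges in law to $|H(t')-H(t)|$, which tends to zero in probability as $t,t'\to x$. The convergence thus extends to all real inputs. ∎
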